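# Colorings of $\mathbb Z^d$ with $2d$ Colors Are Disordered for Every $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniformly random proper $k$-colorings of $\mathbb Z^d$, that is, the zero temperature anti-ferromagnetic Potts model. For every $d\ge3$ and every $k\ge 2d$, we prove that the Gibbs measure is unique and that the influence of an arbitrary boundary condition decays exponentially. The case $k=2d$ lies beyond the uniqueness threshold of the tree with the same degree.

## 1 Introduction

Let $\Lambda$ be a finite subset of $\mathbb Z^d$, and let $\tau$ assign one of $k$ colors to each vertex outside $\Lambda$. We write $\mu_{\Lambda,\tau}$ for the uniform distribution on colorings of $\Lambda$ in which no edge meeting $\Lambda$ is monochromatic. We call $\tau$ *admissible* if such colorings exist. A *Gibbs measure* is a distribution on proper colorings of $\mathbb Z^d$ whose conditional distributions are the $\mu_{\Lambda,\tau}$. Put $Q_L=\{-L,\dots,L\}^d$. The model is in the *disordered phase* if the color of the origin under $\mu_{Q_L,\tau}$ becomes uniform as $L\to\infty$, whatever the boundary condition.

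How many colors are needed for this? Kotecký showed that $k>4d$ suffices (see [13]). Vigoda [14] introduced the flip dynamics, which interchanges two colors on a two-colored cluster, and obtained $k>\frac{11}{3}d$ from its rapid mixing. Goldberg, Martin and Paterson [7] lowered the bound to about $3.53d$, and to ten colors on $\mathbb Z^3$.

There has been much recent progress on graphs of maximum degree $\Delta$. Boban et al. [2] proved optimal mixing for list colorings with $(1+\varepsilon)\Delta$ colors and $\Delta$ large. By [5], this gives uniqueness for $k\ge(2+\varepsilon)d$ in high dimension. Mizgerd [11] proved polynomial mixing for all $k\ge\Delta+2$, and reports an independent proof by Shao and Shi. His theorem is stated without boundary conditions, although his method accommodates them. It rests on a spectral gap of $(k-\Delta)/2$ for a chain that flips two-colored trees.

No argument that sees only the degree can reach $k=2d$, because the $\Delta$-regular tree has a unique Gibbs measure if and only if $k\ge\Delta+1$ [4, 8]. On $\mathbb Z^d$, uniqueness is known to fail when $k\le d+1$ [1], and there is long-range order when $d$ is much larger than $k$ [12].

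Our main result passes the tree threshold in every dimension $d\ge3$.

**Theorem 1** *Let $d\ge3$ and $k\ge2d$. There are constants $C,c>0$, depending only on $d$ and $k$, with the following property. For all $0\le s<L$, all finite $\Lambda\supseteq Q_L$, all admissible $\tau,\tau'$, and every event $E$ determined by the colors in $Q_s$,*
$$|\mu_{\Lambda,\tau}(E)-\mu_{\Lambda,\tau'}(E)|\le CL^{d-1}e^{-c(L-s)}.$$
*In particular, the Gibbs measure is unique and the model is in the disordered phase.*

Thus six colors suffice on the cubic lattice. In the free measure on the $2d$-regular tree with $2d$ colors, a two-colored cluster grows as a critical branching process. On the lattice the clusters are subcritical.

**Corollary 2** *Let $d\ge3$ and $k\ge2d$. Under the Gibbs measure, the probability that $0$ and $x$ are joined by a two-colored path is at most $Ce^{-c\|x\|_\infty}$.*

The proof builds on Mizgerd's analysis, whose bound vanishes at $k=\Delta$. We let the chain also flip, at a small rate $\kappa$, clusters whose only cycle is one of a chosen family of squares. This loses a term of order $\kappa^2$. It gains a term of order $\kappa$ from every tree that is one vertex short of containing such a square. The chain is defined in section 3 and analyzed in section 4. Section 5 reduces Theorem 1 to showing that the gain dominates the loss for functions of a sparse set of vertices, and section 6 proves this comparison.

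## 2 Background

Distances in $\mathbb Z^d$ are measured in the maximum norm, and adjacency is the usual one. Constants $C,c>0$ depend only on $d$ and $k$.

For a pair $\alpha$ of colors, an *$\alpha$-cluster* is a connected component of the subgraph induced by the vertices with colors in $\alpha$. To *flip* it is to interchange the two colors on it. Some vertices of our graphs will be *marked*. These carry the boundary condition.

We use two facts about colorings. A connected graph with a block that is neither a clique nor an odd cycle can be colored from any lists whose sizes are at least the degrees [3, 6]. Since $\mathbb Z^d$ is bipartite, this gives the first.

**Lemma 3 (Borodin [3]; Erdős, Rubin and Taylor [6])** *Let $k\ge2d$, and let $A\subset\mathbb Z^d$ be finite, connected, and contain a cycle. Whatever colors are placed outside $A$, we can color $A$ so that no edge meeting $A$ is monochromatic.*

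The second follows from an argument of Las Vergnas and Meyniel [10].

**Lemma 4** *In a finite graph, suppose that all unmarked vertices have degree at most $k$, and that each component of the unmarked subgraph contains a vertex of degree less than $k$. Then any two proper $k$-colorings that agree on the marked vertices are connected by flips of clusters that are trees with no marked vertex.*

**Proof:** Delete an unmarked vertex $v$ of degree less than $k$. The hypothesis persists, so by induction it suffices to lift one flip of an $\alpha$-tree $T$. If $T$ is still a cluster when $v$ is restored, flip it. If $v$ joins $T$ and has only one $\alpha$-colored neighbor, flip the tree $T\cup\{v\}$. Otherwise two neighbors of $v$ share a color, so a color outside $\alpha$ is available at $v$. Recolor $v$, which is a flip of the cluster $\{v\}$, and then flip $T$. At the end, give $v$ its target color. ∎

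Finally, for random variables $Y,Y'$ with finitely many values,
$$\operatorname{Var}g(Y)\le C\,\mathbb E\operatorname{Var}(g(Y)\mid Y')\ \ \forall g\quad\Longleftrightarrow\quad\operatorname{Var}F(Y')\le C\,\mathbb E\operatorname{Var}(F(Y')\mid Y)\ \ \forall F.\tag{1}$$
Both sides say that the squared maximal correlation of $Y$ and $Y'$ is at most $1-1/C$.

## 3 Markov Chain

Let $G$ be a finite graph with some marked vertices and a family of *special* $4$-cycles. The *type* $\gamma(T)$ of a connected vertex set $T$ is

- $0$, if $T$ has no marked vertex and induces a tree;
- $1$, if $T$ has no marked vertex and induces exactly one cycle, which is special;
- $2$ otherwise. In this case we call $T$ *frozen*.

Fix a rational $\kappa\in(0,\frac12]$. Give each vertex a mass $m_v>0$, and let $m_T=\sum_{v\in T}m_v$. Masses are always *generic*, meaning that together with $1$ they are linearly independent over $\mathbb Q$. The *weight* of $T$ is
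$$M_T=m_T,\qquad M_T=\frac{m_T+1}{\kappa},\qquad M_T=\infty$$
for types $0$, $1$ and $2$ respectively. Disjoint unfrozen sets have different weights.

The chain runs in continuous time on proper $k$-colorings of $G$. For each pair $\alpha$, thresholds $u>0$ arrive at rate $du/u^2$. At each arrival, every $\alpha$-cluster of weight at most $u$ is flipped independently with probability $\frac12$. Without special cycles this is the weighted tree dynamics of [11].

We describe the generator in Fourier terms, using $\langle f,g\rangle=\sum_\sigma f(\sigma)g(\sigma)$. The colorings obtained from $\sigma$ by flipping $\alpha$-clusters form a cube, with one sign for each cluster. On this cube, $f=\sum_S\hat f(S)\chi_S$, where $S$ ranges over sets of $\alpha$-clusters and $\chi_S$ is the product of their signs. We suppress $\alpha$ and $\sigma$ from the notation. Thus $\|f\|^2=\sum_{\sigma,S}\hat f(S)^2$ for each $\alpha$.

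Let $T_S$ be the lightest unfrozen cluster in $S$, and let $M_S$ be its weight. If there is none, put $M_S=\infty$. The generator is $-\mathcal L$, where $\mathcal L=\sum_\alpha\mathcal L_\alpha$ and $\mathcal L_\alpha\chi_S=\chi_S/M_S$.

Let $\sigma^T$ be $\sigma$ with $T$ flipped, and let $\nabla_Tf(\sigma)=\frac12(f(\sigma)-f(\sigma^T))$. For an unfrozen $\alpha$-cluster $T$, the projection onto the characters with $T_S=T$ is
$$\Pi_T=\nabla_T\prod_{T':\,M_{T'}<M_T}(I-\nabla_{T'}).$$
If $P_\alpha$ averages over the flips of all unfrozen $\alpha$-clusters, we set
$$\mathcal E(f)=\sum_\alpha\|f-P_\alpha f\|^2=\sum_{\alpha,\sigma,T}\big(\Pi_Tf(\sigma)\big)^2 .$$

Let $X$ be an independent set of unmarked vertices. An $\alpha$-cluster $T$ of type $0$ with $m_T>\frac12$ is *closable* if some $v\in X$ satisfies all of the following:

- the color of $v$ is not in $\alpha$;
- exactly two edges join $v$ to $\alpha$-colored vertices, and both end in $T$, at the same color;
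- $T\cup\{v\}$ has type $1$.

**Theorem 5** *Let $k\ge3$, and suppose all unmarked vertices have degree at most $k$. Fix the masses outside $X$. If the masses on $X$ are small enough, then for every $f$,*
$$\|\mathcal Lf\|^2\ \ge\ \frac\kappa7\sum_{\alpha,\sigma}\ \sum_{T\text{ closable}}\frac{(\Pi_Tf(\sigma))^2}{m_T^2}\ -\ k\kappa^2\,\mathcal E(f).$$

Neither $\mathcal L$ nor $\Pi_T$ changes the color of a marked vertex. Extending functions by zero, we see that the theorem also holds on the set of colorings with prescribed colors at the marked vertices.

## 4 Analysis

As in [11], we reduce to three colors and argue by induction. The induction contracts vertices, so it needs a larger class of graphs.

A *system* $H$ is a family of disjoint connected vertex sets of $G$, called *bags*. It is a multigraph whose edges are the edges of $G$ between different bags. The bags carry generic positive masses, and the type of a connected set of bags is the type of its union. The definitions of section 3 apply to proper $3$-colorings of $H$. For a bag $u$ and an unfrozen cluster $T$, put
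$$b_u=\frac{3-\deg_Hu-3\gamma(u)}2,\qquad \beta_T=\kappa^{-\gamma(T)}\sum_{u\in T}b_u .$$
Write $\beta_S=\beta_{T_S}$ and $y_S=\hat f(S)/M_S$. In this section, sums over $S$ are restricted to $M_S<\infty$. Define
$$\mathcal B(f)=\sum_{\alpha,\sigma,S}\beta_S\,y_S^2,\qquad \mathcal D(H,m,f)=\|\mathcal Lf\|^2-\mathcal B(f).$$

**Lemma 6** *Let $H$ be a system.*

(a) *For all $m$ and $f$, we have $\mathcal D(H,m,f)\ge0$.*

(b) *Let $X$ be an independent set of bags of type $0$. Let $m^*$ vanish on $X$ and be positive and generic elsewhere. As $m\to m^*$, uniformly in $f$,*
$$\mathcal D(H,m,f)\ge\Big(\frac\kappa6-o(1)\Big)\sum_{\alpha,\sigma,S:\ T_S\text{ closable}}y_S^2 .$$

Without special cycles, part (a) is Proposition 2.4 of [11]. The shifting of masses and the removal of a vertex in the proof below are Mizgerd's. The clusters of type $1$ and part (b) are new. We first deduce the theorem.

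**Proof of Theorem 5:**

For disjoint pairs $\alpha,\alpha'$, the operators $\mathcal L_\alpha,\mathcal L_{\alpha'}$ commute and are positive semidefinite. Each pair lies in $k-2$ triples $\Gamma$ of colors. Hence
$$\|\mathcal Lf\|^2\ge\sum_\Gamma\Big\|\sum_{\alpha\subset\Gamma}\mathcal L_\alpha f\Big\|^2-(k-3)\sum_\alpha\|\mathcal L_\alpha f\|^2 .$$
For each $\Gamma$, fix the set of $\Gamma$-colored vertices and the colors elsewhere. Apply Lemma 6(b) to the induced subgraph, with single vertices as bags. There are finitely many such systems, so we may take the constant to be $\kappa/7$ in all of them. A cluster that is closable by a vertex of color $i$ is closable in the system for $\alpha\cup\{i\}$. This gives the positive term of the theorem.

It remains to collect the other terms. An unfrozen $\alpha$-cluster $T$ has $|T|-1+\gamma(T)$ edges, and each edge leaving $T$ is present for exactly one $\Gamma\supset\alpha$. Therefore
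$$\sum_{\Gamma\supset\alpha}\sum_{v\in T}b_v=\frac12\sum_{v\in T}(k-\deg_Gv)+(k-3)(1-\gamma(T)).$$
So the total coefficient of $y_S^2$ is nonnegative if $T_S$ has type $0$. It is at least $-(k-3)$ if $T_S$ has type $1$, and in that case $y_S^2\le\kappa^2\hat f(S)^2$. ∎

**Proof of Lemma 6:**

We use induction on the number of bags. If every $b_u\le0$, part (a) is immediate. Otherwise let $t=\min\{m_u/b_u:b_u>0\}$, attained at a unique bag $v$, and put $m'=m-tb$. The bag $v$ has type $0$ and degree at most $2$, and $m'_v=0$. The other shifted masses are positive and generic. Primes will refer to $m'$.

*Shifting the masses.* Let $g=\mathcal Lf$, and let $P$ average over the colors available at $v$. If $h$ does not depend on the color of $v$, then $\hat h(S)=0$ whenever $\{v\}\in S$. We define $\mathcal L'h$ and $\mathcal B'(h)$ by omitting these $S$.

Any such $h$ with $\langle h,\mathcal L'h\rangle=0$ satisfies $\mathcal Lh=0$, and so is orthogonal to $g$. We can therefore choose $h$ with $P\mathcal L'h=Pg$. Let $r=g-\mathcal L'h$, so that $Pr=0$.

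Fix the colors off $v$, and let $A$ be the set of colors available at $v$. For $\alpha=\{i,j\}\subseteq A$, let $r_\alpha$ equal $(r(i)-r(j))/|A|$ when $v$ has color $i$. In all other cases let $r_\alpha=0$. Then $r_\alpha$ involves only characters containing $\{v\}$, and
$$\sum_\alpha r_\alpha=r,\qquad b_v\sum_\alpha\|r_\alpha\|^2=\sum_\sigma\frac{2b_v}{|A|}\,r(\sigma)^2=\omega\|r\|^2 .$$
Here $\omega=1$ if $\deg v\le1$, and $\omega=\frac12$ if $\deg v=2$.

Let $y'_S$ be the Fourier coefficients of $\mathcal L'_\alpha h+r_\alpha$. Then $M_Sy_S=\hat f(S)$ and $M'_Sy'_S=\hat h(S)$. Since $M'_T=M_T-t\beta_T$, we have $t\beta_S\le M_S-M'_S\le t\beta'_S$. It follows that
$$\begin{aligned}t(\beta'_Sy_S'^2-\beta_Sy_S^2)&\ge(M_S-M'_S)(y_S'^2-y_S^2)\\&=(M_S+M'_S)(y'_S-y_S)^2+2\big(\hat f(S)-\hat h(S)\big)(y'_S-y_S).\end{aligned}$$
The last term sums to $2\langle f-h,g-g\rangle=0$. Thus
$$\mathcal D(H,m,f)\ge\|g\|^2-\omega\|r\|^2-\mathcal B'(h)+\frac1t\sum_{\alpha,\sigma,S}M_S(y_S-y'_S)^2.\tag{2}$$

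*Removing $v$.* Let $H_0=H-v$, with masses $m'$. A superscript $0$ refers to this system. There are two cases.

• Suppose $\deg v\le1$. Every coloring of $H_0$ has $3-\deg v$ extensions. Attaching $v$ as a leaf changes neither the type nor the weight of a cluster. So $\mathcal L'h=\mathcal L^0h$, which is orthogonal to $r$.

If the neighbor of $v$ lies in an $\alpha$-cluster, then $v$ joins that cluster in one of the two extensions. Relative to $H_0$, the sum of $b$ over the cluster changes by $+\frac12$ in that extension and by $-\frac12$ in the other. Hence
$$\|g\|^2-\|r\|^2-\mathcal B'(h)=(3-\deg v)\,\mathcal D(H_0,m',h).\tag{3}$$

• Suppose $\deg v=2$, with neighbors $u_1,u_2$, which may coincide. Let $H_1$ be obtained by merging $u_1,v,u_2$ into one bag and adding their shifted masses. If $u_1$ and $u_2$ are adjacent, all terms involving $H_1$ are omitted. The colorings of $H_1$ are the colorings of $H_0$ in which $u_1$ and $u_2$ agree. These have two extensions to $H$. The others have one, and there $r=0$.

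Call a coloring of $H$ *joined* for $\alpha$ if $u_1,v,u_2$ all have colors in $\alpha$. Then $\mathcal L'_\alpha h$ equals $\mathcal L^1_\alpha h$ at joined colorings and $\mathcal L^0_\alpha h$ elsewhere.

Consider a coloring of $H_1$, and name the colors so that $u_1,u_2$ have color $1$. Put $\ell=\mathcal L^1h$ and $x_j=(\mathcal L^0_{\{1,j\}}-\mathcal L^1_{\{1,j\}})h$ for $j=2,3$. Then $\mathcal L^0h=\ell+x_2+x_3$. If $r=\pm z$ on the two extensions, the values of $g$ are $\ell+x_3+z$ and $\ell+x_2-z$. Now
$$(\ell+x_3+z)^2+(\ell+x_2-z)^2-z^2=\ell^2+(\ell+x_2+x_3)^2-x_2^2-x_3^2+(z+x_3-x_2)^2 .$$
Summing over colorings gives
$$\|g\|^2-\tfrac12\|r\|^2\ge\|\mathcal L^0h\|_{H_0}^2+\|\mathcal L^1h\|_{H_1}^2-\sum_\alpha\|(\mathcal L^0_\alpha-\mathcal L^1_\alpha)h\|_{H_1}^2 .$$
Let $N_v$ be the sum of $y_S'^2$ over those $(\alpha,\sigma,S)$ for which $T_S$ is closable by $v$, at the masses $m'$.

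**Claim 7** $\displaystyle\quad\mathcal B^0(h)+\mathcal B^1(h)-\mathcal B'(h)\ge\sum_\alpha\|(\mathcal L^0_\alpha-\mathcal L^1_\alpha)h\|_{H_1}^2+\frac\kappa6N_v .$

Granting the claim, we obtain
$$\|g\|^2-\tfrac12\|r\|^2-\mathcal B'(h)\ge\mathcal D(H_0,m',h)+\mathcal D(H_1,m',h)+\frac\kappa6N_v.\tag{4}$$
Part (a) follows from (2), (3) and (4) by induction.

For part (b), if no bag of $X$ has degree at most $2$, then no cluster is closable and (a) applies. Otherwise $t\to0$, and eventually $v\in X$. Also $m'\to m^*$.

Because $m^*$ is generic off $X$, the sets $S$ with $T_S$ closable are eventually the same for $m$ and $m'$. For these sets $M_S>\frac12$, and
$$y_S^2\le(1+\sqrt t)\,y_S'^2+(1+1/\sqrt t)(y_S-y'_S)^2.$$
The last term of (2) absorbs the second summand.

Among the terms $y_S'^2$, those closable by $v$ are counted in $N_v$. Each of the others is closable by a bag of $X\setminus\{v\}$, which is not adjacent to $v$. It therefore reappears, with the same value, as a closable term of $H_0$ or $H_1$, where $H_0$ is counted $3-\deg v$ times in (3). The induction hypothesis completes the proof. ∎

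**Proof of Claim 7:**

Fix $\alpha$ and an $\alpha$-cube of $H_0$. If neither $u_i$ is $\alpha$-colored, the cube contributes the same amount twice to $\mathcal B'$ and once each to $\mathcal B^0$ and $\mathcal B^1$. If exactly one is, then $v$ is a leaf of its cluster, and $b_v=\frac12$ makes up for the extra edge. In both cases the cube contributes zero to each side.

Suppose both are $\alpha$-colored. There are two kinds of extension to $H$.

- Every coloring in the cube extends by giving $v$ the third color. There $\beta'_S$ is smaller than $\beta^0_S$ by $\frac12\kappa^{-\gamma(T_S)}$ for each edge from $v$ to $T_S$. Call the resulting positive contribution to the left side the *surplus*.
- The colorings in which $u_1,u_2$ agree also have a joined extension. Let $T_*$ be its cluster containing $v$, and let $\lambda_*=1/M'_{T_*}$. There $\beta'_S$ exceeds $\beta^1_S$ by $\kappa^{-\gamma(T_*)}$ if $T_S=T_*$, and equals it otherwise. Call the resulting loss the *shortfall*.

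• Suppose $u_1,u_2$ lie in one cluster $T$ of $H_0$. If their colors differ, there is only a surplus. Otherwise the cube is also a cube of $H_1$, and only sets $S\ni T$ matter.

Put $\lambda=1/M'_T$ and $s=1/M'_{S\setminus\{T\}}$. Adding $v$ creates a cycle, so $\lambda_*\le\kappa\lambda$. If $\lambda\le s$, all terms vanish. If $\lambda>s$, the surplus minus the shortfall minus the squared difference is, per coloring, at least
$$\big(\lambda^2-\lambda_*^2/\kappa-(\lambda-\lambda_*)^2\big)\hat h(S)^2\ \ge\ \lambda_*(\lambda-\lambda_*)\,\hat h(S)^2\ \ge\ 0 .$$
If $T$ is closable by $v$, then $\kappa\lambda/3\le\lambda_*\le\lambda/2$. The middle expression is then at least $\frac\kappa6y_S'^2$.

• Suppose $u_1,u_2$ lie in different clusters $T_1,T_2$. Choose their signs to be equal when $u_1,u_2$ agree. This happens on half of the cube, and we divide all contributions by the size of that half. Put $\lambda_i=1/M'_{T_i}$ and $\kappa_i=\kappa^{\gamma(T_i)}$. Fix a set $S$ of other clusters, and put $s=1/M'_S$.

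The characters of $S$ and $S\cup\{T_1,T_2\}$ coincide on the half cube. Let $p$ be the coefficient of the latter in $h$, and let $\lambda=\max(s,\lambda_1,\lambda_2)$. The squared difference is $(\lambda-s)^2p^2$. If it is nonzero, the surplus is at least $\lambda^2p^2$, which suffices.

The characters of $S\cup\{T_1\}$ and $S\cup\{T_2\}$ also coincide. If their coefficients are $p_1,p_2$, we need
$$\sum_{i:\lambda_i>s}\frac{\lambda_i^2p_i^2}{\kappa_i}\ \ge\ \mathbf 1_{\lambda_*>s}\frac{\lambda_*^2(p_1+p_2)^2}{\kappa_1\kappa_2}+\Big(\sum_i\big(\max(s,\lambda_i)-\max(s,\lambda_*)\big)p_i\Big)^2.\tag{5}$$
When $T_*$ is unfrozen, label the clusters so that $T_2$ has type $0$. With $\eta=m'_{T_2}/(m'_{T_1}+\gamma(T_1)+m'_{T_2})$, we have $\lambda_*=(1-\eta)\lambda_1=\kappa_1\eta\lambda_2$.

If $\lambda_*>s$, put $z_i=\lambda_ip_i/\kappa_i$. Then (5) reads
$$\kappa_1z_1^2+z_2^2\ge\kappa_1\big((1-\eta)z_1+\eta z_2\big)^2+\big(\kappa_1\eta z_1+(1-\kappa_1\eta)z_2\big)^2,$$
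which holds by convexity of the square.

If $\lambda_*\le s$, then by Cauchy–Schwarz it suffices that $\sum_{i:\lambda_i>s}\kappa_i(1-s/\lambda_i)^2\le1$. This is clear if the sum has at most one term. It is also clear if both clusters have type $1$, since $2\kappa\le1$. In the remaining case $T_*$ is unfrozen, and the sum is at most $\kappa_1\eta^2+(1-\kappa_1\eta)^2\le1$. ∎

## 5 Connections to Phase Transitions

From now on $d\ge3$ and $k\ge2d$. Define
$$\psi_r(y)=\sum_i\max(|y_i|-r,0),\qquad \partial_r=\{y:\psi_r(y)=2\}.$$
The *shell* $\partial_r$ separates $\{\psi_r\le1\}$ from $\{\psi_r\ge3\}$. It is the surface of a cube with beveled edges, and its vertices have norm $r+1$ or $r+2$.

We work in the domain $D=\{\psi_L\le1\}$, whose outer boundary is $\partial_L$. By Lemma 3, every coloring $\tau$ of $\partial_L$ is admissible. Fix $x\in\partial_L$ and an edge $e_0$ at the origin. Let $G$ consist of the edges meeting $D$, with the vertex $x$ and the edge $e_0$ deleted. Let $\nu$ be the uniform distribution on proper colorings of $G$ that agree with $\tau$ on $\partial_L\setminus\{x\}$.

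We will reveal a shell one sparse set at a time. Let $30\le r\le L-30$. Call $V_0\subseteq\partial_r$ *initial* if no vertex of $V_0$ has larger norm than a vertex of $\partial_r\setminus V_0$. Given $V_0$, mark the vertices of $V_0$ and $\partial_L\setminus\{x\}$, and call those of $D\setminus V_0$ *free*. The *zone* $Z_w$ of a vertex $w$ is the set of free vertices within distance $10$ of $w$.

**Lemma 8** *There are constants $\rho$ and $C$, depending only on $d$ and $k$, with the following property. Let $V_0$ be initial, and condition $\nu$ on any feasible coloring of $V_0$. Let the vertices of $W\subseteq\partial_r\setminus V_0$ be at mutual distance at least $\rho$. Then every function $g$ of the colors on $W$ satisfies*
$$\operatorname{Var}g\le C\,\mathbb E\operatorname{Var}\Big(g\ \Big|\ \text{the colors outside }\bigcup_{w\in W}Z_w\Big).$$

**Proof of Theorem 1:**

Partition $\partial_r$ according to the norm and the residue modulo $\rho\mathbb Z^d$. This gives at most $2\rho^d$ sets $W_1,W_2,\dots$, which we list with those of norm $r+1$ first. Each union $W_1\cup\dots\cup W_{i-1}$ is initial.

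Let $F$ depend only on colors outside $Q_{r+12}$. By Lemma 8 and (1),
$$\mathbb E\operatorname{Var}(F\mid W_1,\dots,W_i)\ge C^{-1}\,\mathbb E\operatorname{Var}(F\mid W_1,\dots,W_{i-1}).$$
Multiplying over $i$, we get a constant $\theta<1$ such that
$$\operatorname{Var}_\nu\big(\mathbb E_\nu[F\mid\partial_r]\big)\le\theta^2\operatorname{Var}_\nu F.\tag{6}$$

Let $I$ be the event that $e_0$ is properly colored, and let $J$ be the event that no neighbor of $x$ in $D$ has color $\tau(x)$. Then $\mu_{D,\tau}=\nu(\,\cdot\mid I\cap J)$. By Lemma 3, any coloring can be brought into $I\cap J$ by recoloring fixed bounded sets near the origin and near $x$. Hence $\nu(I\cap J)\ge c$.

Take radii $r_1<\dots<r_n\le L-30$ at spacing $20$, with $r_1=\max(s,30)$ and $n\ge(L-s)/20-3$. We may assume $n\ge1$. Starting from $\mathbf 1_J$, condition successively on $\partial_{r_n},\dots,\partial_{r_1}$. The Markov property and (6) show that the conditional probability of $J$, given the colors on $\{\psi_{r_1}\le2\}$, has variance at most $\theta^{2n}$.

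So $\mathbf 1_J$ has covariance at most $\theta^n$ in absolute value with both $\mathbf 1_I$ and $\mathbf 1_{E\cap I}$. Therefore
$$|\mu_{D,\tau}(E)-\nu(E\mid I)|\le C\theta^n .$$
The quantity $\nu(E\mid I)$ does not depend on $\tau(x)$. Changing the $O(L^{d-1})$ boundary colors one at a time gives the stated bound for $D$.

If $\Lambda\supseteq Q_L$, then $\Lambda$ contains $\{\psi_{L-1}\le1\}$, and we condition on the colors outside this set. Uniqueness follows by letting $L\to\infty$. Taking for $\tau'$ a color permutation of $\tau$ shows that the color of the origin becomes uniform. ∎

**Proof of Corollary 2:**

Fix $\alpha=\{a,b\}$, and let $\xi_y=(-1)^{\sum_iy_i}(\mathbf 1_{\sigma(y)=a}-\mathbf 1_{\sigma(y)=b})$. In a uniform coloring of $Q_L$ with no boundary condition, the $\alpha$-clusters have independent signs. So $\mathbb E\,\xi_0\xi_x$ is the probability that $0$ and $x$ share an $\alpha$-cluster.

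These distributions converge to the Gibbs measure $\mu$. Hence the $\mu$-probability of an $\alpha$-colored path from $0$ to $x$ within any fixed cube is at most $\mathbb E_\mu\xi_0\xi_x$. Since $\mathbb E_\mu\xi_0=0$, Theorem 1 makes this exponentially small. ∎

We now set up the chain that proves Lemma 8. For $w\in\partial_r\setminus V_0$, choose a signed coordinate vector $e$ with $w\cdot e=\|w\|_\infty$. Because $V_0$ is initial,
$$\text{the half-space }\mathbb H_w=\{y:y\cdot e>w\cdot e\}\text{ contains no vertex of }V_0.\tag{7}$$
For $w\in W$, choose a coordinate vector $e'\perp e$, and let
$$K_w=\{w,\ w+e,\ w+2e,\ w+3e,\ w+2e+e'\},\qquad v_w=w+3e+e',\qquad J_w=K_w\cup\{v_w\}.$$
Thus $J_w$ is a square joined to $w$ by a path, and $K_w$ is a tree. These squares are our special cycles, and $X=\{v_w:w\in W\}$.

For a pair $\alpha$, we say that $w$ is

- *small* if $w$ lies in an $\alpha$-cluster that is a proper subset of $J_w$;
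- *open* if its $\alpha$-cluster is $K_w$, and $v_w$ has no $\alpha$-colored neighbor outside $K_w$;
- *closed* if its $\alpha$-cluster is $J_w$.

Given the marked colors, each property is determined by the colors in $Z_w$.

Fix an ordering of $W$ and a small $\delta>0$. Choose generic masses as follows. Vertices outside all $J_w$ have masses in $[\delta,2\delta]$. The masses $m_w$ lie in $[1,1+\delta/2]$ and increase with the ordering. The other vertices of the $J_w$ have total mass less than $\delta/2$, and less than every difference between two masses $m_w$. Lastly, the masses on $X$ are as small as Theorem 5 requires.

For small $\delta$, the clusters lighter than $K_w$ are exactly the unfrozen trees that avoid $W$ and the clusters of small vertices $w'<w$. So the form
$$\mathcal G(f)=\sum_{\alpha,\sigma}\ \sum_{w\text{ open}}\big(\Pi_{K_w}f(\sigma)\big)^2$$
depends on neither $\delta$ nor $\kappa$. The same is true of $\mathcal E$. If $w$ is open then $K_w$ is closable, so Theorem 5 gives
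$$\|\mathcal Lf\|^2\ge\frac\kappa8\,\mathcal G(f)-k\kappa^2\mathcal E(f).\tag{8}$$
The next lemma is proved in section 6.

**Lemma 9** *There are constants $\rho$ and $C_0$, depending only on $d$ and $k$, such that $\mathcal E(h)\le C_0\,\mathcal G(h)$ for every function $h$ of the colors on $W$.*

**Proof of Lemma 8:**

Every free vertex is joined to $Q_r$ or to $D\cap\{\psi_r\ge3\}$ by a free path whose later vertices avoid $W$. Both sets are connected in $G$. The first contains the origin and the second contains a neighbor of $x$, and these vertices have degree less than $k$. So Lemma 4 applies, and it still applies if $W$ is marked as well.

Fix a rational $\kappa\le\min(\frac12,\frac1{16kC_0})$. Let $g$ have mean zero, and let $f_\delta$ be the mean zero solution of $\mathcal Lf_\delta=g$. The finite weights stay bounded as $\delta\to0$, so Lemma 4 shows that $f_\delta$ exists and stays bounded. Let $h$ be a limit point.

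If $T$ is an unfrozen tree cluster avoiding $W$, then $(\nabla_Tf_\delta(\sigma))^2\le M_T\langle f_\delta,g\rangle\to0$. By Lemma 4 with $W$ marked, $h$ depends only on the colors on $W$. Passing to the limit in (8) and using Lemma 9,
$$\|g\|^2\ge\frac{\kappa}{16C_0}\,\mathcal E(h).$$

On the other hand, $\Pi_Tg=0$ unless $T$ meets $W$, in which case $M_T\ge1$. Hence
$$\|g\|^2=\langle g,\mathcal Lf_\delta\rangle\le\mathcal E(g)^{1/2}\mathcal E(f_\delta)^{1/2}.$$
Combining the two bounds and applying Lemma 9 to $g$, we get $\|g\|^2\le C\,\mathcal G(g)$.

Finally, let $\bar g$ be the conditional expectation of $g$ given the colors outside the zones. Each $\Pi_{K_w}$ annihilates $\bar g$. So $\mathcal G(g)=\mathcal G(g-\bar g)\le\binom k2\|g-\bar g\|^2$, which proves the lemma. ∎

## 6 Comparison with Local Flips

We keep the setting of Lemma 8 and fix a pair $\alpha$. Lemma 9 rests on two geometric facts. The first says that the square can always be built.

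**Claim 10** *Suppose $w\in W$ has no marked neighbor with a color in $\alpha$, and let $a\in\alpha$. Any coloring can be changed inside $Z_w$ so that $w$ has color $a$ and is open. The same holds with "closed" in place of "open".*

The second says that long clusters without cycles are rare. For a free vertex $z$, consider the $\alpha$-colored free vertices within distance $s$ of $z$. Let $E_s(z)$ be the event that $z$ is among them, and that its component has no cycle and reaches distance $s$ from $z$.

**Claim 11** *Suppose $z$ is at distance more than $R$ from $e_0$. Given all colors at distance more than $R$ from $z$, the event $E_R(z)$ has probability at most $Ce^{-cR}$.*

**Proof of Lemma 9:**

Extend $h$ arbitrarily to all color assignments on $W$. Let $\nabla_w$ be the difference operator for interchanging the colors of $\alpha$ at $w$ alone, and let $P_A=\prod_{w\in A}(I-\nabla_w)$. Let $A=A(\sigma)$ be the set of small vertices, and let $A_w=\{w'\in A:w'<w\}$. Let $C_1=k^{21^d}$, which bounds the number of colorings of a zone.

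The function $F(\sigma)=(P_{A(\sigma)}h)(\sigma)$ is the average of $h$ over the flips of the clusters of small vertices. By orthogonality on each cube,
$$\|h-P_\alpha h\|^2=\|h-F\|^2+\|F-P_\alpha F\|^2\le\Phi+\sum_{\sigma,T}(\nabla_TF(\sigma))^2,\tag{9}$$
where
$$\Phi=\|h-F\|^2=\sum_\sigma\sum_{w\in A}\big(\nabla_wP_{A_w}h(\sigma)\big)^2 .$$
In (9), $T$ ranges over the unfrozen clusters that meet $W\setminus A$.

The contribution of $\alpha$ to $\mathcal G(h)$ is the part of $\Phi$ in which $w$ is open. By Claim 10, a small vertex $w$ can be made open without changing $A$ or the colors on $W$. This map is at most $C_1$-to-one, so $\Phi\le C_1\mathcal G(h)$. It remains to bound the last sum in (9) by $C\Phi$.

Define
$$u_w(\sigma)=\mathbf 1_{w\in A}\big(\nabla_wP_{A\setminus\{w\}}h(\sigma)\big)^2 .$$
This function depends only on the colors in the zones. Averaging is a contraction on each cube, so $\sum_{\sigma,w}u_w(\sigma)\le\Phi$.

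Consider a term $(\sigma,T)$ of (9), and list $T\cap W$ as $w_1<\dots<w_n$. Since $T$ is unfrozen, Claim 10 applies at each $w_i$. Obtain $\sigma_j$ from $\sigma$ by recoloring the zones of $w_1,\dots,w_j$ as follows. The vertices $w_1,\dots,w_{j-1}$ become closed, with their colors interchanged. The vertex $w_j$ becomes open, with its color unchanged. Then $A(\sigma_j)=A(\sigma)\cup\{w_j\}$. Telescoping and Cauchy–Schwarz give
$$(\nabla_TF(\sigma))^2\le n\sum_{j=1}^nu_{w_j}(\sigma_j).$$

Let $Y_w(\sigma')$ be the sum of $n$ over all $(\sigma,T,j)$ with $\sigma_j=\sigma'$ and $w_j=w$. The last sum in (9) is at most $\sum_{\sigma',w}Y_w(\sigma')u_w(\sigma')$. So it suffices to show that
$$\mathbb E[Y_w\mid\text{the colors in the zones}]\le C.\tag{10}$$

Let $R$ be large, put $\rho=100R$, and tile $\mathbb Z^d$ by boxes of side $\rho$. Each box contains at most one vertex of $W$. Call a free vertex *remote* if it is at distance more than $R$ from all zones and from $e_0$. Call a box *bad* if $E_R(z)$ holds for some remote $z$ within distance $\rho/4$ of it. Recoloring zones does not change which boxes are bad.

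Condition on the zones and on all colors at distance more than $\rho/2$ from a box. By Claim 11, the box is bad with probability at most $\varepsilon=C\rho^de^{-cR}$. So, given the zones, any $N$ specified boxes are all bad with probability at most $\varepsilon^{N/2^d}$.

If $n\ge2$, then every box meeting $T$ is bad. Indeed, $T$ has diameter at least $\rho$, so from any $y\in T$ it contains a path to distance $\rho/4$ from $y$. This path comes within $R$ of at most one zone, and hence contains a remote vertex $z$. The only possible cycle of $T$ lies in a zone, so $E_R(z)$ holds.

Take the box of $w$, together with all bad boxes linked to it by a chain of touching bad boxes. Let $N$ be the number of these boxes. Every $\sigma$ counted by $Y_w(\sigma')$ agrees with $\sigma'$ outside the zones centered in them. Moreover, $\sigma$ and $w$ determine $T$ and $j$. Hence $Y_w\le NC_1^N$.

There are at most $C^N$ connected sets of $N$ boxes containing a given box. So the left side of (10) is at most
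$$\sum_{N\ge1}N(CC_1)^N\varepsilon^{(N-1)/2^d}.$$
This is finite once $R$ is a large enough constant. ∎

**Proof of Claim 10:**

Erase the colors in $Z_w$. Color $K_w$ alternately from $\alpha$, with $w$ colored $a$.

Next give colors outside $\alpha$ to the other free neighbors of $w$. These are pairwise nonadjacent. Each has at least two neighbors off the shell, and so has at most $2d-3<k-2$ marked neighbors. Thus a color is available for each.

Let $B$ be the box of vertices $y$ with $1\le(y-w)\cdot e\le4$ whose other coordinates are within $2$ of those of $w$. Color $B\setminus K_w$ with colors outside $\alpha$, in lexicographic order with $y\cdot e$ increasing. By (7), each vertex has at most one marked or earlier colored neighbor outside $K_w$ in each coordinate direction. Since $d<k-2$, the procedure succeeds.

Now $w$ is open, provided we can complete the coloring. Let $B'$ consist of $B$, $w$ and the neighbors of $w$. Components of $Z_w\setminus B'$ that are not adjacent to $B'$ get their old colors back. By Lemma 3, it suffices to join each $y\in Z_w\setminus B'$ adjacent to $B'$ to a square within $Z_w\setminus B'$. Note that $B\subset\mathbb H_w$, and that $1\le\psi_r\le3$ on $w$ and its neighbors.

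- If $y\in\mathbb H_w$, use the set $(Z_w\cap\mathbb H_w)\setminus B$. It is connected and contains a square.
- If $\psi_r(y)\le1$, then $y$ lies in or next to $Q_r$, which avoids $B'$.
- Suppose $y\notin\mathbb H_w$ and $\psi_r(y)\ge3$. Some coordinate of $y$ orthogonal to $e$ exceeds $r$ in absolute value. Step outward in that coordinate. Then take the square spanned by that direction and a third coordinate direction, also pointing away from the origin. It lies in $\{\psi_r\ge4\}\setminus\mathbb H_w$.
- Suppose $y\notin\mathbb H_w$ and $\psi_r(y)=2$. If a coordinate orthogonal to $e$ exceeds $r$ in absolute value, the two neighbors of $y$ in that coordinate have $\psi_r=1$ and $\psi_r=3$. At most one of them is adjacent to $w$, and we move to the other. If there is no such coordinate, then $y\cdot e=w\cdot e=r+2$, and we move to $y-e\notin B'$. Either way an earlier case applies.

To make $w$ closed instead, finish by giving $v_w$ the color of $w+2e$. ∎

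**Proof of Claim 11:**

We insert cycles by local surgery, in the spirit of Kesten's pattern theorem [9]. A *cell* $B$ is a translate of $Q_1$, and $B^+$ is the cell together with its neighbors. Call $B$ *clear* if all vertices of $B^+$ are free. The shape of our shells was chosen for the following property.

(∗) For every free vertex $y$ there is a clear cell $B$ such that either $y\in B^+$, or $y$ has a neighbor in $B^+$ all of whose other neighbors lie in $B^+$.

If $\psi_r(y)\le1$, take $B\subset Q_r$ with $y\in B^+$. If $\|y\|_\infty\ge L-3$, take $B\subset Q_L$ with $y\in B^+$. For any other $y$ with $\psi_r(y)\ge3$, step outward to a neighbor with $\psi_r\ge4$. Take the cell that has this neighbor as a corner and extends away from the origin in every coordinate. Finally, if $\psi_r(y)=2$, apply (7) to $y$ and take the cell centered at $y+3e$. The neighbor $y+e$ is then as required. This proves (∗).

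Fix the colors at distance more than $R$ from $z$, and write $E_s=E_s(z)$. These events decrease with $s$. For $s+20\le R$, we give a map from $E_{s+20}$ to $E_s\setminus E_{s+20}$ that is at most $C$-to-one. Then $\Pr[E_{s+20}]\le(1-c)\Pr[E_s]$, and the claim follows.

Consider the clear cells $B$ for which all of $B^+$ is at distance in $(s,s+20]$ from $z$. Let $U$ be the union of these sets $B^+$. Let $\mathcal C$ be the component of $z$ among the $\alpha$-colored free vertices outside $U$ and within distance $s+20$ of $z$.

An *entrance* is a triple $(y,y',B)$ with the following properties. The cell $B$ is one of those above, $y\in\mathcal C$ is adjacent to $y'\in B^+$, and no neighbor of $y'$ outside $B^+$ has the color in $\alpha\setminus\{\sigma(y)\}$.

Every $\sigma\in E_{s+20}$ has an entrance. To see this, follow an $\alpha$-colored free path from $z$ to distance $s+20$. If it enters $U$, its first step into $U$ gives an entrance. If not, apply (∗) to a vertex of the path at distance $s+10$ from $z$.

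Take the first entrance in a fixed ordering of all triples. Color $y'$ and $B$ alternately from $\alpha$, continuing from $y$. The set $B^+\setminus B$ consists of $2d$ mutually nonadjacent copies of $\{-1,0,1\}^{d-1}$. Since $d\ge3$, each copy is connected and contains a cycle, even with $y'$ removed. So Lemma 3 completes the coloring of $B^+$. The result $\sigma'$ lies in $E_s\setminus E_{s+20}$.

The set $\mathcal C$ is unchanged, and $(y,y',B)$ is still an entrance of $\sigma'$. Any new entrance has its second vertex adjacent to $B^+$. So the first entrance of $\sigma'$ determines $B$, and hence $\sigma$, up to a bounded number of choices. ∎

## 7 Conclusions

The lattice entered the proof only through the separating shells and the local recolorings of sections 5 and 6. Theorem 5 holds on every graph of maximum degree at most $k$, so the approach may apply to other lattices. Our proofs of Claims 10 and 11 use $d\ge3$, and we have not treated the square lattice or positive temperatures.

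At $k=2d$, Theorem 1 cannot be extended to decay of correlations inside regions of arbitrary shape. If the side neighbors of each vertex of a segment use the same $2d-2$ colors, then one end of the segment determines the other. It would be interesting to know whether strong spatial mixing still holds in cubes. We have also not addressed $k<2d$, where the term $\sum_{v\in T}(k-\deg v)$ in the proof of Theorem 5 becomes negative.
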